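# The price of unknown starting dates in scratch games

Claude

*Autonomous unpublished manuscript*

**Abstract** Scratch games are bandit problems in which each arm is a finite urn of tickets that appears at a date unknown to the player. We determine the cost of not knowing these dates in the stochastic urn model, with rewards in $[0,1]$ and a ticket available at every round. Regret is measured against the optimal static policy, in the worst case over the contents of the urns. We first find, up to a universal constant, the minimax regret of a player who knows the schedule of dates, sizes and horizon. With up to $K$ games, every player who knows the horizon but not the future dates exceeds this value by a factor of order $(\ln K)^{1/4}$ on some schedule. A simple index policy stays within that factor on all schedules. If the horizon is also unknown, the optimal factor is of order $\sqrt{\ln L}$, where $L$ is the total number of tickets, and two games suffice to force it.

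**Keywords** Scratch games · Stochastic multi-armed bandits · Minimax lower bounds · Adaptivity

## 1 Introduction

A player who faces $K$ stochastic arms for $T\ge K$ rounds has a minimax regret of order $\sqrt{KT}$ (Auer et al. 2002; Audibert and Bubeck 2009). This rate is attainable without knowing $T$ (Degenne and Perchet 2016). In the scratch games of Féraud and Urvoy (2013), each arm holds finitely many tickets and new arms appear without warning. Whether a ticket should be spent or kept then depends on what will arrive. How much does the player lose by not knowing the starting dates?

Féraud and Urvoy (2013) proposed the policies UCBWR and TSWR for the urn model. They stated a regret bound for the first, and gave no lower bound. Finite supplies were also studied as *bandits with budgets*, where all arms are present from the start. Slivkins (2013) proved a regret of $O(\sqrt{KT\ln T})$ in that setting, and Combes et al. (2015) obtained asymptotic lower bounds and matching policies. Arrivals were studied for arms that never run out (Ghalme et al. 2021; Zheng et al. 2026). These results do not cover the interaction of arrivals with finite supplies, which can make the minimax regret far smaller than $\sqrt{KT}$.

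Another line of work measures the cost of ignorance by comparison with the minimax value of an informed player. Such costs are known in estimation (Lepskii 1990; Brown and Low 1996) and for bandits of unknown smoothness (Locatelli and Carpentier 2018). There, the missing information concerns the distribution of the observations. Here it concerns only the calendar.

In this paper, we make that comparison schedule by schedule. After the definitions of Sect. 2, we consider three players:

- the first (Sect. 3) knows the schedule, and we show that its minimax regret has the order of an explicit quantity $\Phi$;
- the second (Sect. 4) knows only the horizon, and the best possible guarantee is of order $(\ln K)^{1/4}\,\Phi$, which is our main result;
- the third (Sect. 5) does not know the horizon either, and the best possible guarantee is of order $\sqrt{\ln L}\,\Phi$.

The lower bounds use binary rewards and hold for randomized policies. They therefore limit every refinement of UCBWR or TSWR that has no side information on the rewards. To our knowledge, the three characterizations are new. Borrowed techniques are credited where they are used.

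## 2 Problem setup: schedules and minimax regret

A *schedule* $\sigma$ consists of a horizon $T$, starting dates $1=t_1\le\dots\le t_K\le T$ and sizes $N_1,\dots,N_K\ge1$. Put $L_i=N_1+\dots+N_i$, $L=L_K$ and $t_{K+1}=T+1$. Throughout, we assume
$$L_j\ge t_{j+1}-1\quad(1\le j\le K),\qquad L>T .$$
The first condition says that a ticket is available at every round. The second excludes the case where every policy scratches every ticket.

Game $i$ is an urn of $N_i$ numbers in $[0,1]$ with mean $\mu_i$. The urns are shuffled uniformly and independently. A game is *current* if it has started and is not exhausted. At each round, the player scratches the next ticket of a current game and receives its value. Let $G$ be the total gain and $n_i$ the final number of tickets scratched in game $i$.

Let $\mathcal B$ be the set of count vectors that some play can produce. The optimal static policy, which always plays the current game of highest mean, has expected gain $\max_{x\in\mathcal B}\langle\mu,x\rangle$. We define
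$$R(\pi,\sigma)=\sup_{\text{urns}}\Big(\max_{x\in\mathcal B}\langle\mu,x\rangle-E[G]\Big),\qquad R^*(\sigma)=\inf_\pi R(\pi,\sigma).$$
The policy in the infimum may depend on $\sigma$. A policy is *date-blind* if it knows $T$ but learns of game $i$, and of $N_i$, only at round $t_i$. It is *anytime* if, in addition, it does not know $T$.

We use the actual gain $E[G]$, which Féraud and Urvoy (2013, Sect. 4.1) identify with $\sum_i\mu_iE[n_i]$. Without replacement, the two can differ. Take the urns $\{0,1\}$ and $\{\frac12,\frac12\}$ with $T=2$, start with the first urn, and stay only after a loss. The expected gain is $5/4$, while $\sum_i\mu_iE[n_i]=1$.

## 3 Scratch games with known starting dates

### 3.1 Introduction

Let $m$ be the first index with $L_m>T$. We call the games $i<m$ *early*, game $m$ the *pivot*, and the games $j>m$ *late*. Playing in order of arrival exhausts the early games and never touches the late ones. A date-blind player can classify each game when it starts.

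Let $w_i=T-t_i+1$. The largest number of tickets that can be taken from game $i$ is $u_i=\min(N_i,w_i)$, which equals $N_i$ for early games. Let $r=u_m-\min_{x\in\mathcal B}x_m$ be the range of the pivot.

The possible leftovers of the early games define a seminorm, which is monotone in each $|v_i|$:
$$\mathcal S=\{(N_i-x_i)_{i<m}:x\in\mathcal B\},\qquad \|v\|=\max_{s\in\mathcal S}\sum_{i<m}s_i|v_i| .$$
Operations inside $\|\cdot\|$ are coordinatewise. For $i<m$, let $\xi_i$ be the average of $N_i$ fair signs, all independent. The complexity of the schedule is $\Phi=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1=E\|\xi\|,\qquad \Phi_2=\frac r{\sqrt{u_m}},\qquad \Phi_3=\max_{x\in\mathcal B}\sum_{j>m}\sqrt{x_j}.$$

### 3.2 GWB

The policy GWB (*Greedy With Bonus*) credits game $i$ with a fictitious gain $a_i$. Let $S_i(k)$ be the sum of its first $k$ tickets and let $h_i=\lfloor N_i/2\rfloor$. After $n$ of its tickets have been scratched, its index is
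$$U_i(n)=\min\Big\{1,\ \min_{1\le k\le\min(n,h_i)}\frac{S_i(k)+a_i}{k}\Big\}.\tag{1}$$
Indices with fictitious gains are classical, and Zhou et al. (2026) analyze them for ordinary Bernoulli bandits. The running minimum is the device of Weber (1992). We freeze the index halfway through the urn to control the bias due to drawing without replacement.

The bonuses of late games are set by pricing the remaining rounds, in the spirit of online allocation with free disposal (Feldman et al. 2009).

> **Algorithm 1** GWB, with a parameter $v_i\ge1$ for each early game
>
> Set $p_t=0$ for all $t\le T$. When game $i$ starts:
> - If it is early, set $a_i=v_i\sqrt{N_i}$.
> - If it is the pivot, set $a_i=\sqrt{u_i}$.
> - If it is late, let $H_i$ be the largest $H\in\{1,\dots,N_i\}$ such that at least $H$ rounds $t\in[t_i,T]$ have $p_t\le1/(2\sqrt H)$. Raise the price of $H_i$ such rounds to $1/\sqrt{H_i}$, and set $a_i=\sqrt{H_i}$. If no such $H$ exists, *discard* the game: set $H_i=0$ and $U_i\equiv0$.
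>
> At each round, play the current game of highest index, breaking ties by smallest number.

**Theorem 1** *For every schedule, $\Phi/45\le R^*(\sigma)\le234\,\Phi$. The upper bound is attained by GWB with parameters that depend on $\sigma$.*

By the Cauchy–Schwarz inequality, $\Phi\le\sqrt{3KT}$. This order is reached when $2\le K\le T$ and all games start at once with more than $T$ tickets. The next section gives schedules where $\Phi$ is much smaller. All proofs are in the Appendix.

## 4 Scratch games with unknown starting dates

### 4.1 Introduction

Fix integers $K\ge20$ and $b\ge16\ln K$, and put
$$N=\lceil b\sqrt{\ln K}\rceil,\qquad T=KN-b .$$
We consider $K-1$ schedules with this horizon.

- In $\sigma_0$ there are $K$ games of size $N$. Game $k\ge2$ starts at $t_k=(k-1)N-b+1$, when exactly $b$ older tickets remain.
- In $\sigma_k$, for $2\le k\le K-1$, the first $k$ games are the same. They are followed by one last game of size $T$, which starts $b$ rounds after game $k$.

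Suppose that game 1 is slightly worse than its successors. Under $\sigma_0$, the player should keep $b$ of its tickets until the end. Each new game will be played almost entirely in any case, so there is no reason to judge it quickly.

Under $\sigma_k$, the last game may be excellent. If game $k$ is bad, the player must notice this within $b$ rounds and spend the old tickets instead.

A date-blind player has to make this quick judgment at every arrival, and a single false alarm spends the old tickets for good.

### 4.2 Matching bounds

**Theorem 2** *Each of these schedules has $\Phi\le5\sqrt b\,(\ln K)^{1/4}$. For every date-blind policy $\pi$, one of them satisfies*
$$R(\pi,\sigma)\ge\frac{\sqrt{b\ln K}}{36}.$$

**Theorem 3** *GWB with $v_i=(1+\ln i)^{1/4}$ is date-blind, and for every schedule it satisfies*
$$R(\mathrm{GWB},\sigma)\le65\,(1+\ln K)^{1/4}\,\Phi .$$

Let $\Gamma(K)$ be the infimum of the numbers $\gamma$ with the following property: for each $T$, some date-blind policy has $R(\pi,\sigma)\le\gamma R^*(\sigma)$ on all schedules with horizon $T$ and at most $K$ games. Theorems 1–3 give the following.

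**Corollary 3.1** *There are universal constants $c,C>0$ such that, for all $K\ge20$,*
$$c\,(\ln K)^{1/4}\le\Gamma(K)\le C\,(\ln K)^{1/4}.$$

The exponent has a simple interpretation. A bonus $v\sqrt N$ multiplies the cost of exploring a bad game by $v$. With this bonus, the worst underestimation among $K$ games is about $\ln K/(v\sqrt N)$, whereas the unavoidable noise is $\sqrt{\ln K/N}$. The two ratios, $v$ and $\sqrt{\ln K}/v$, balance at $v=(\ln K)^{1/4}$.

## 5 Scratch games with an unknown horizon

### 5.1 Introduction

UCBWR and TSWR do not use the horizon. For such policies, the conflict of Sect. 4.1 arises with a single arrival. Fix $N\ge8$ and $b=\lfloor N^{2/3}\rfloor$. Take two games of size $N$ that start at dates $1$ and $N-b+1$, and let the horizon be either $N$ or $2N-b$.

### 5.2 Matching bounds

**Theorem 4** *For every anytime policy $\pi$, one of these two schedules satisfies*
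$$R(\pi,\sigma)\ge\frac{\sqrt{\ln N}}{192}\,\Phi>0 .$$
*This holds even if the two starting dates are known.*

**Theorem 5** *Let $\pi$ play the current game of highest index (1), with $a_i$ replaced by $\sqrt{2k\Lambda_i}$ for every game, where $\Lambda_i=3(1+\ln L_i)$. Then $\pi$ is anytime, and for every schedule*
$$R(\pi,\sigma)\le80\sqrt{1+\ln L}\;\Phi .$$

By Theorem 1, the best ratio to $R^*$ that an anytime policy can guarantee on schedules with at most $L$ tickets has order $\sqrt{\ln L}$. For ordinary bandits, this ratio is bounded.

## 6 Conclusion

We have found the minimax regret of stochastic scratch games, up to a constant, for every schedule with no empty round. Hiding the starting dates multiplies it by $\Theta((\ln K)^{1/4})$ in the worst case. Hiding the horizon as well multiplies it by $\Theta(\sqrt{\ln L})$. The constants are not optimized. Our bounds are worst-case over the urns, and they do not address gap-dependent regret or adversarial orderings. A natural next question is how much advance notice of an arrival would remove the factor $(\ln K)^{1/4}$.

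## Appendix

### A.1 Preliminaries

**Feasible plays.** By each round $t\le T$, games $1,\dots,m$ have supplied at least $t$ tickets, so one of them is always current. Hence any assignment of distinct rounds to late games that respects dates and sizes can be completed with games $1,\dots,m$. For the same reason, GWB never plays a discarded game, since all other indices are positive. We write $f\in\mathcal B$ for the counts obtained by playing in order of arrival.

Put $b_i=\min_{i\le j\le K}(L_j-t_{j+1}+1)$, which is nondecreasing in $i$. Then
$$\mathcal S=\{s\in\mathbb Z^{m-1}:\ 0\le s_i\le N_i,\ \ s_1+\dots+s_i\le b_i\ \text{ for all }i<m\}.\tag{2}$$
The inequalities are necessary because the first $t_{j+1}-1$ rounds use only games $1,\dots,j$. Conversely, if they hold, setting aside $s_i$ tickets of each early game creates no empty round. Playing in order of arrival then uses all the other early tickets, since $L_{m-1}\le T$. In particular, the largest value of $s_i$ is $c_i=\min(N_i,b_i)$.

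**Bernoulli urns.** Fill urn $i$ with independent Bernoulli$(q_i)$ tickets. Given its contents, the urn is uniformly shuffled. Averaging over the contents gives
$$R(\pi,\sigma)\ge E\max_{x\in\mathcal B}\langle\mu,x\rangle-\sum_iq_iE[n_i]\ \ge\ \max_{x\in\mathcal B}\langle q,x\rangle-\sum_iq_iE[n_i].\tag{3}$$

Suppose that two such environments agree up to some round, except that $q_i=\frac12-\varepsilon$ under $P$ and $q_i=\frac12+\varepsilon$ under $P'$, with $\varepsilon\le\frac14$. Let $\nu$ count the tickets of game $i$ scratched by that round. By the chain rule, the Kullback–Leibler divergence $D$ from $P$ to $P'$ on histories up to that round is $2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\,E_P[\nu]$. With the Pinsker and data-processing inequalities (see Garivier et al. 2019), this gives
$$D\le9\varepsilon^2E_P[\nu],\qquad \mathrm{TV}(P,P')\le\sqrt{D/2},\qquad P(Q)\ge\tfrac12\ \Rightarrow\ P'(Q)\ge\tfrac14e^{-2D}\tag{4}$$
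for every event $Q$ determined by that history.

**Lemma 1**

1. *For integers $0\le k\le N_i$, $P\big(|\xi_i|\ge\sqrt{k/(8N_i)}\big)\ge e^{-3k}$.*
2. *$\|1/\sqrt N\|\le2\Phi_1$.*
3. *If the $\zeta_i\in[0,1]$ are independent and $P(\zeta_i>x)\le2e^{-N_ix^2}$ for all $x>0$, then $E\|\zeta\|\le12\Phi_1$.*

*Proof* A sum $W$ of $n$ fair signs has $EW^2=n$ and $EW^4\le3n^2$. The Paley–Zygmund inequality gives $P(W\ge\sqrt n/2)\ge3/32\ge e^{-3}$. For $k\ge1$, split the $N_i$ signs into $k$ blocks of size at least $N_i/(2k)$, as in Montgomery-Smith (1990). Requiring this event in each block proves part 1.

Hölder's inequality gives $E|\xi_i|\ge1/\sqrt{3N_i}$. Part 2 follows by Jensen's inequality.

For part 3, let $2/\sqrt{N_i}\le x<1$ and $k=\lfloor N_ix^2/4\rfloor\ge N_ix^2/8$. Then
$$P(\zeta_i>x)\le2e^{-4k}\le e^{-3k}\le P(8|\xi_i|\ge x).$$
So $\zeta_i$ is stochastically dominated by $8|\xi_i|+2/\sqrt{N_i}$. Independence, monotonicity of $\|\cdot\|$ and part 2 finish the proof. □

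### A.2 The regret of GWB

The three upper bounds share one analysis, which has three steps:

- an exchange argument compares the play with any other feasible play;
- a martingale controls the estimates and the bias of the urns, which gives (7);
- the terms of (7) are summed over the three kinds of games, which gives (9).

**Lemma 2** *Suppose that each $U_i(\cdot)$ is nonincreasing with values in $[0,1]$, and that a current game of highest index is always played. Then, for every $y\in\mathcal B$,*
$$\sum_i(y_i-n_i)_+\,U_i(n_i)\le\sum_i(n_i-y_i)_+\,U_i(n_i-1).$$

*Proof* Fix $\theta\in[0,1]$. Let $\tau$ be the last round at which the index played was at most $\theta$, or $0$ if there is none. Let $I=\{i:y_i>n_i,\ U_i(n_i)>\theta\}$, and let $J$ be the set of games played after $\tau$.

At round $\tau$, a game of $I\cup J$ was not exhausted and had index above $\theta$. It must therefore have started after $\tau$. Hence $\sum_{I\cup J}y_i\le T-\tau=\sum_{I\cup J}n_i$, and so
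$$\sum_{i\in I}(y_i-n_i)\le\sum_{i\in J}(n_i-y_i)_+\le\sum_i(n_i-y_i)_+\mathbf 1\{U_i(n_i-1)>\theta\}.$$
Integrate over $\theta$. □

**The martingale.** Following Serfling (1974), put
$$Y_i(k)=\frac{N_i\,(S_i(k)-k\mu_i)}{N_i-k}\quad(0\le k\le h_i),$$
and $Y_i(k)=Y_i(h_i)$ for $k>h_i$. Let $Z_i(n)=\max_{k\le n}|Y_i(k)|$.

After $k\le h_i$ draws, the remaining tickets have mean $\mu_i-Y_i(k)/N_i$. In particular $Z_i\le N_i$. For $1\le k\le h_i$, the increment $Y_i(k)-Y_i(k-1)$ is the $k$-th ticket minus its conditional mean, multiplied by $N_i/(N_i-k)\le2$. By Hoeffding's lemma, $\exp(\lambda Y_i(k)-\lambda^2k/2)$ is a supermartingale. The maximal inequalities of Ville and Doob give, for $a,x>0$ and either sign,
$$P(\exists k:\pm Y_i(k)\ge a+xk)\le e^{-2ax},\qquad E[Z_i(n)]\le2\sqrt n .\tag{5}$$
Taking $a=z/2$ and $x=z/(2n)$ gives
$$P(Z_i(n)\ge z)\le2e^{-z^2/(2n)}.\tag{6}$$

**The decomposition.** For the policies of Theorems 1, 3 and 5, the event $\{n_i\ge k\}$ is determined by the other urns and the first $\min(k-1,h_i)$ tickets of urn $i$. Given these, the $k$-th ticket has mean $\mu_i-Y_i(k-1)/N_i$. Since $E[Y_i(k-1)]=0$,
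$$E\langle\mu,n\rangle-E[G]=\sum_i\sum_{k=1}^{N_i}E\Big[\big(\mathbf 1\{n_i\ge k\}-\mathbf 1\{f_i\ge k\}\big)\frac{Y_i(k-1)}{N_i}\Big].$$
Let $y\in\mathcal B$ maximize $\langle\mu,y\rangle$, and put $\delta_i=(\mu_i-U_i(h_i))_+$. By Lemma 2, the regret is at most
$$E\sum_i\Big[(y_i-n_i)_+\delta_i+(n_i-y_i)_+\big(U_i(n_i-1)-\mu_i\big)+|n_i-f_i|\frac{Z_i(\max(n_i,f_i))}{N_i}\Big].\tag{7}$$

**Lemma 3** *In GWB, $\sum_{j>m}\sqrt{H_j}\le2\Phi_3$. Moreover, $\sum_{j>m}x_j/\sqrt{H_j+1}\le3\Phi_3$ for every $x\in\mathcal B$.*

*Proof* Let $p_t$ be the final prices, and let $z_j\le H_j$ count the rounds last priced by game $j$. These rounds form a feasible assignment to late games, so
$$\sum_tp_t=\sum_{j:H_j\ge1}\frac{z_j}{\sqrt{H_j}}\le\sum_{j>m}\sqrt{z_j}\le\Phi_3 .$$
Game $j$ raises the total price by at least $\sqrt{H_j}/2$, which proves the first claim.

Now take a play with counts $x$. Among the rounds given to $j$, at most $H_j$ have $p_t\le1/(2\sqrt{H_j+1})$. This is clear if $H_j=N_j$. Otherwise it follows from the maximality of $H_j$, because prices only rise. These rounds contribute at most $\min(x_j,H_j)/\sqrt{H_j+1}\le\sqrt{x_j}$ to the sum. Every other round $t$ contributes at most $2p_t$. □

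**Summation for GWB.** A game that is not discarded has $a_i\ge1$. For $k\le h_i$, the quantity $S_i(k)-k\mu_i$ has the sign of $Y_i(k)$ and no larger magnitude. So (5) gives
$$P(\delta_i>x)\le e^{-2a_ix},\qquad E[\delta_i]\le\frac1{2a_i}.\tag{8}$$

For $2\le n\le N_i$ we have $\min(n-1,h_i)\ge n/3$. Hence $U_i(n-1)-\mu_i\le3(a_i+Z_i(n))/n$, and this also holds for $n=1$. Since $n_i\le u_i$, the second term of (7) is at most
$$3\,(a_i+Z_i(n_i))\,(1-y_i/u_i).$$

*Early games.* The first terms of (7) sum to at most $\|\delta\|$. The second terms have expected sum at most $9\|v/\sqrt N\|$, by (5) and $v_i\ge1$. The third terms sum to at most $\|\zeta\|$, where $\zeta_i=Z_i(h_i)/N_i$. By (6) and Lemma 1, $E\|\zeta\|\le12\Phi_1$.

*Pivot.* The counts $n_m,y_m,f_m$ lie in $[u_m-r,u_m]$. The three expectations are therefore at most $\Phi_2/2$, $9\Phi_2$ and $2\Phi_2$.

*Late games.* We have $E[\delta_j]\le1/\sqrt{H_j+1}$, also for discarded games. By Lemma 3, the first terms contribute at most $3\Phi_3$.

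The other two terms vanish for discarded games. Otherwise they total at most $3a_j+4Z_j(n_j)$, since $f_j=0$. Let $V_j=\max_{k\ge0}(|Y_j(k)|-k/a_j)$. Then $Z_j(n_j)\le V_j+n_j/a_j$, and (5) gives $E[V_j]\le a_j$. By Lemma 3, these terms contribute at most
$$\sum_{j:H_j\ge1}\big(7a_j+4E[n_j]/a_j\big)\le(14+12\sqrt2)\,\Phi_3\le31\Phi_3 .$$

Altogether, for any urns, the regret of GWB is at most
$$34\,\Phi+9\,\|v/\sqrt N\|+E\|\delta\|,\tag{9}$$
where the $\delta_i\in[0,1]$, $i<m$, are independent and satisfy (8).

### A.3 Theorem 1

For the lower bound, we use one family of Bernoulli urns for each part of $\Phi$. For the upper bound, we choose the parameters in (9) by a minimax argument.

**Early games.** Let all $q_i=\frac12$, and write $\mu_i=(1-\xi_i)/2$ for $i<m$. Every policy has expected gain $T/2=E\langle\mu,f\rangle$. Choose $x\in\mathcal B$, as a function of $\xi$, whose leftover $s$ maximizes $\sum_is_i\xi_i$. By (2), $\mathcal S$ is closed under decreasing coordinates, so this maximum is $\|\xi_+\|$. Since $x$ and $f$ have the same sum,
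$$E\langle\mu,x-f\rangle=\tfrac12E\|\xi_+\|\ge\Phi_1/4,$$
where the last step uses symmetry and the triangle inequality. By (3), $R^*\ge\Phi_1/4$.

**Pivot.** Let $q_m=\frac12\pm\varepsilon$ with $\varepsilon=1/(4\sqrt{u_m})$, and let all other $q_i=\frac12$. By (4), the two lower bounds (3) sum to
$$\varepsilon\,(r-E_+[n_m]+E_-[n_m])\ge\varepsilon r\big(1-\sqrt{9/32}\big).$$
Hence $R^*\ge\Phi_2/18$.

**Late games.** Let $z\in\mathcal B$ attain $\Phi_3$. For each $j>m$ with $z_j\ge1$, put $\varepsilon_j=1/(4\sqrt{z_j})$ and $\alpha_j=z_j/(4u_j)\le\frac14$. Independently, make game $j$ *good* with probability $\alpha_j$. A good game has $q_j=\frac12+\varepsilon_j$, and otherwise $q_j=\frac12-\varepsilon_j$. All remaining games have $q_i=\frac12$.

Consider the play that takes the current good game of largest number, and a game $i\le m$ when there is none. A good game $j$ receives at least $u_j(1-W_j/w_j)$ rounds, where $W_j$ is the sum of $u_k$ over good games $k>j$. The variable $W_j$ is independent of the type of $j$, and $E[W_j]=\sum_{k>j}z_k/4\le w_j/4$. So this play has expected gain at least
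$$\frac T2+\frac3{16}\sum_j\varepsilon_jz_j .$$

Now take any policy. Let $E_\pm$ condition on the type of game $j$, and put $\bar n=E_-[n_j]$. Apply (4) given the other types, then average. This gives $E_+[n_j]\le\bar n+u_j\varepsilon_j\sqrt{9\bar n/2}$. The contribution of game $j$ to $E[G]-T/2$ is therefore
$$\varepsilon_j\big(\alpha_jE_+[n_j]-(1-\alpha_j)\bar n\big)\le\varepsilon_j\Big(\frac{\sqrt{z_j}}{16}\sqrt{\frac{9\bar n}2}-\frac{\bar n}2\Big)\le\frac9{1024}\,\varepsilon_jz_j .$$
Thus $R^*\ge(\frac3{16}-\frac9{1024})\Phi_3/4\ge\Phi_3/23$.

The three bounds together give $\Phi\le(4+18+23)R^*=45R^*$.

**Upper bound.** For $v\in\prod_{i<m}[1,\sqrt{N_i}]$ and $s$ in the convex hull of $\mathcal S$, let
$$F(v,s)=\sum_{i<m}\frac{s_iv_i+c_i\,(e^{-2v_i^2}-e^{-2N_i})}{\sqrt{N_i}} .$$
Integrating (8) from $v_i/\sqrt{N_i}$ to $1$ gives
$$E\big(\delta_i-v_i/\sqrt{N_i}\big)_+\le\frac{e^{-2v_i^2}-e^{-2N_i}}{\sqrt{N_i}}.$$
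So both $\|v/\sqrt N\|$ and $E\|\delta\|$ are at most $\max_sF(v,s)$. By (9), it suffices to prove $\min_v\max_sF\le20\Phi_1$. The function $F$ is continuous, convex in $v$ and affine in $s$, on compact convex sets. By the minimax theorem, we may choose $v$ after $s$.

If $s_i=0$, take $v_i=\sqrt{N_i}$, so that the $i$-th term vanishes. We omit these indices below. For the others, put
$$\beta_i=\frac{s_i}{2c_i},\qquad k_i=\min\Big(N_i,\Big\lfloor\tfrac13\ln\tfrac1{\beta_i}\Big\rfloor\Big),\qquad v_i^2=\min(N_i,\,2k_i+2).$$
Either $v_i^2=N_i$, or $e^{-2v_i^2}=e^{-4(k_i+1)}\le\beta_i$. With Lemma 1, this gives
$$F(v,s)\le\sum_i\frac{s_i(\sqrt{2k_i}+2)}{\sqrt{N_i}}\le\sqrt2\sum_is_i\sqrt{k_i/N_i}+4\Phi_1 .\tag{10}$$

We bound the last sum by a rounding of the kind used in contention resolution (Chekuri et al. 2014). Since $\beta_i\le e^{-3k_i}$, Lemma 1 and auxiliary randomization provide independent events $A_i$ of probability $\beta_i$ on which $|\xi_i|\ge\sqrt{k_i/(8N_i)}$. Define successively
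$$s_i'=\mathbf 1_{A_i}\min\Big(c_i,\ b_i-\sum_{j<i}s_j'\Big)\ \ge\ \mathbf 1_{A_i}\,c_i\Big(1-\frac1{b_i}\sum_{j<i}s_j'\Big),$$
with $s_i'=0$ at the omitted indices. By (2), $s'\in\mathcal S$.

We have $E\sum_{j<i}s_j'\le\sum_{j<i}s_j/2\le b_i/2$. By independence, $E[s_i']\ge s_i/4$. Hence
$$\Phi_1\ge E\sum_is_i'|\xi_i|\ge\sum_i\frac{s_i}4\sqrt{\frac{k_i}{8N_i}} .$$
Substituting in (10) gives $F(v,s)\le20\Phi_1$. □

### A.4 Theorem 2

The proof has three steps:

- we bound $\Phi$ on each schedule;
- we find an arrival at which the policy rarely spends its old tickets under $\sigma_0$;
- we show that it must often spend them under $\sigma_k$, and compare the two laws.

**The complexity.** There are no late games. The usual bound on a maximum of sub-Gaussian variables gives
$$E\max_i|\xi_i|\le\sqrt{2\ln(2K)/N}\le2\sqrt{\ln K/N}.$$

In $\sigma_0$ we have $m=K$ and $u_m=N$, and only $b$ tickets are left in all. So $\Phi_1\le2b\sqrt{\ln K/N}$ and $\Phi_2\le b/\sqrt N\le\sqrt N$.

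In $\sigma_k$ we have $m=k+1$, and games $1,\dots,k-1$ leave at most $b$ tickets together. So $\Phi_1\le2b\sqrt{\ln K/N}+\sqrt N$. Moreover $u_m=T-(k-1)N\ge N$, and $x_m\ge T-kN$ on $\mathcal B$. Hence $r\le N$ and $\Phi_2\le\sqrt N$.

In both cases, $\Phi\le2b\sqrt{\ln K/N}+2\sqrt N\le5\sqrt b\,(\ln K)^{1/4}$.

**A rare event under $\sigma_0$.** Let $\Delta=\sqrt{\ln K/b}\le\frac14$, and let $R$ be the largest value of $R(\pi,\sigma)$ over the $K-1$ schedules. We may assume $R\le\Delta b/8$, since otherwise the claim holds.

Let $P_0$ be the law of the play on $\sigma_0$ with $q_1=\frac12$ and $q_i=\frac12+\Delta$ for $i\ge2$. Let $\ell\le b$ be the final leftover of game 1. It is feasible to leave $b$ of its tickets, so (3) gives $\Delta E_0[b-\ell]\le R$. By Markov's inequality,
$$P_0(\ell\ge b/2)\ge3/4.\tag{11}$$

For $2\le k\le K-1$, let $Q_k$ be the event that game 1 has at least $b/2$ tickets just before round $t_k$, and fewer than $b/2$ just after round $(k-1)N$. These events are disjoint. Fix $k$ with $P_0(Q_k)\le1/(K-2)$.

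**The same event under $\sigma_k$.** Let $P_k$ be the law of the play on $\sigma_k$ with the same $q_1,\dots,q_{k-1}$, with $q_k=\frac12-\Delta$ and with $q_{k+1}=1$. Let $\nu$ count the tickets of game $k$ scratched by round $(k-1)N$. At that point, exactly $\nu$ tickets of games $1,\dots,k-1$ remain.

One feasible play exhausts these older games in the first $(k-1)N$ rounds and then wins at every round. Each older ticket has parameter at least $\frac12$, so (3) gives
$$\Delta E_k[\nu]\le R .\tag{12}$$
In particular, $P_k(\nu\ge b/2)\le\frac14$.

Before round $t_k$, the play has the same law under $P_k$ and $P_0$. By (11), game 1 then holds at least $b/2$ tickets with probability at least $\frac34$. Hence $P_k(Q_k)\ge\frac12$.

Up to round $(k-1)N$, a date-blind policy sees the same schedule in both environments, and only $q_k$ differs. By (4) and (12), the divergence from $P_k$ to $P_0$ up to that round is at most $9\Delta R$. Therefore
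$$\frac1{K-2}\ge P_0(Q_k)\ge\frac14e^{-18\Delta R}.$$
Since $(K-2)/4\ge\sqrt K$ for $K\ge20$, we obtain $R\ge\ln K/(36\Delta)=\sqrt{b\ln K}/36$. □

### A.5 Theorem 3

The bonus of game $i$ depends only on $T$ and on games $1,\dots,i$, so the policy is date-blind. Let $\rho=(1+\ln K)^{1/4}$. Lemma 1 gives $\|v/\sqrt N\|\le2\rho\Phi_1$. To bound $E\|\delta\|$, we split each $\delta_i$ into a sub-Gaussian part and a rare remainder.

Put $\eta_i=2a_i\delta_i$, so that $P(\eta_i>x)\le e^{-x}$ by (8). Write
$$\delta_i=v_i\zeta_i+\delta_i\mathbf 1\{\eta_i>2v_i^4\},\qquad \zeta_i=\frac{\delta_i}{v_i}\mathbf 1\{\eta_i\le2v_i^4\}\in[0,1].$$
When $\zeta_i\ne0$, we have $N_i\zeta_i^2=\eta_i^2/(4v_i^4)\le\eta_i/2$. So $P(\zeta_i>x)\le e^{-2N_ix^2}$, and Lemma 1 gives $E\|v\zeta\|\le12\rho\Phi_1$.

The remainder of game $i$ has expectation at most $(2v_i^4+1)e^{-2v_i^4}/(2\sqrt{N_i})$. Also $c_i/\sqrt{N_i}\le\|1/\sqrt N\|\le2\Phi_1$. The remainders therefore add at most
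$$\Phi_1\sum_{i\ge1}\frac{3+2\ln i}{e^2i^2}\le\Phi_1$$
to $E\|\delta\|$. By (9), the regret is at most $34\Phi+18\rho\Phi_1+12\rho\Phi_1+\Phi_1\le65\rho\Phi$. □

### A.6 Theorem 4

For both horizons, game 1 is early and leaves at most $b$ tickets, and game 2 is the pivot with $r=b$. For $T=N$ we have $u_2=b$, so $0<\Phi\le2\sqrt b$. For $T=2N-b$ we have $u_2=N$, so $0<\Phi\le2b/\sqrt N\le2b^{1/4}$.

Let $\Delta=\sqrt{\ln b/(72b)}$, and let $P_\pm$ have $q_1=\frac12$ and $q_2=\frac12\pm\Delta$. Let $\nu\le b$ count the tickets of game 2 scratched in the first $N$ rounds. Its law does not depend on the horizon. There are two cases.

*Case 1:* $P_-(\nu\ge b/2)\ge\frac12$. By (3), the regret at horizon $N$ is at least $\Delta b/4$.

*Case 2:* $P_-(\nu<b/2)>\frac12$. By (4), $P_+(\nu<b/2)\ge\frac14e^{-18\Delta^2b}=\frac14b^{-1/4}$. At horizon $2N-b$, the policy leaves at most $\nu$ tickets of game 1, whereas leaving $b$ is feasible. By (3), its regret is at least $\Delta b^{3/4}/8$.

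In both cases, the ratio of the regret to $\Phi$ is at least $\sqrt{\ln b/72}\,/16$. Since $b\ge\sqrt N$ for $N\ge8$, this is at least $\sqrt{\ln N}/192$. □

### A.7 Theorem 5

The index does not involve $T$ or future games, and (7) applies to it. Treating the three kinds of games separately, we get, for every $x\in\mathcal B$,
$$\sum_i\big|\sqrt{x_i}-\sqrt{f_i}\big|\le\|1/\sqrt N\|+\Phi_2+\Phi_3\le2\Phi .$$
Put $d_i=|\sqrt{n_i}-\sqrt{y_i}|$ and $d_i'=|\sqrt{n_i}-\sqrt{f_i}|$. Then $\sum_id_i\le4\Phi$ and $\sum_id_i'\le2\Phi$.

Say that game $i$ *fails* if $|Y_i(k)|>\sqrt{2k\Lambda_i}$ for some $1\le k\le h_i$. By (6), this has probability at most $N_ie^{-\Lambda_i}$.

If game $i$ does not fail, then $\delta_i=0$ and $Z_i\le\sqrt{N_i\Lambda_i}$. Also $U_i(n-1)-\mu_i\le5\sqrt{\Lambda_i/n}$ for $1\le n\le N_i$, because $\min(n-1,h_i)\ge n/3$ when $n\ge2$. Its terms in (7) thus total at most $\sqrt{\Lambda_i}\,(10d_i+2d_i')$. These games contribute at most $44\sqrt{\Lambda_K}\,\Phi$.

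If game $i$ fails, its terms total at most
$$|n_i-y_i|+|n_i-f_i|\le2\sqrt{N_i}\,(d_i+d_i')\le12\sqrt{N_i}\,\Phi .$$
Since $L_i\ge\max(N_i,i)$, the expected contribution of failures is at most $12e^{-3}\Phi\sum_ii^{-3/2}\le2\Phi$. The result follows from $44\sqrt3+2\le80$. □

## References

- Audibert, J.-Y., & Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 48–77.
- Brown, L. D., & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24(6), 2524–2535.
- Chekuri, C., Vondrák, J., & Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43(6), 1831–1879.
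- Combes, R., Jiang, C., & Srikant, R. (2015). Bandits with budgets: regret lower bounds and optimal algorithms. In *SIGMETRICS*.
- Degenne, R., & Perchet, V. (2016). Anytime optimal algorithms in stochastic multi-armed bandits. In *ICML*.
- Feldman, J., Korula, N., Mirrokni, V., Muthukrishnan, S., & Pál, M. (2009). Online ad assignment with free disposal. In *WINE*.
- Féraud, R., & Urvoy, T. (2013). Exploration and exploitation of scratch games. *Machine Learning*, 92, 377–401.
- Garivier, A., Ménard, P., & Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 377–399.
- Ghalme, G., Dhamal, S., Jain, S., Gujar, S., & Narahari, Y. (2021). Ballooning multi-armed bandits. *Artificial Intelligence*, 296. arXiv:2001.10055.
- Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3), 454–466.
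- Locatelli, A., & Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. In *COLT*.
- Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109(2), 517–522.
- Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *The Annals of Statistics*, 2, 39–48.
- Slivkins, A. (2013). Dynamic ad allocation: bandits with budgets. arXiv:1306.0155.
- Weber, R. (1992). On the Gittins index for multiarmed bandits. *The Annals of Applied Probability*, 2(4), 1024–1033.
- Zheng, D., Xu, X., & Yang, Y. (2026). Multi-armed bandits with arriving arms: sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002.
- Zhou, K., Li, M. L., & Wang, K. (2026). The greedy advantage in finite-horizon bandits. arXiv:2607.29375.
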